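# Mixing of the Gibbs Sampler for Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler of Sheldon and Dietterich for collective graphical models makes each move at a cost that does not grow with the population size $M$. How many moves it needs was left open. We prove that, for every positive individual model and every decomposable collection of exactly observed tables, the relaxation time is bounded independently of $M$ and of the observed counts. The mixing time from the worst initial state is $O(\log M)$. Both bounds also hold under Poisson noise with counts of size $O(M)$. When the exactly observed tables share no variables, the relaxation time is at most a constant times the number of moves, whatever the domain sizes. Examples show that these orders cannot be improved.

## 1 Introduction

A collective graphical model (CGM) describes the sufficient statistics of $M$ independent individuals, about whom only aggregate counts are known. Sheldon and Dietterich [1] proposed to sample these statistics by choosing a direction from a Markov basis and resampling the tables along it. Their Theorem 4 shows that the step length has a log-concave distribution, so a move can be drawn at a cost independent of $M$.

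This bounds the cost of inference only if the number of moves is also under control. Their experiments suggested that it is, and they asked for mixing results. We give such results for their sampler, without modifying it.

**Main concepts.** Consider birds moving among $L$ locations, with the number at each location counted at each time. An *individual* update picks two birds and exchanges their routes after some time $t$. A *collective* move picks two origins and two destinations and reroutes all the birds that fly between them at once. We first show that a bounded number of collective moves is as effective as a sweep of individual updates through the whole population. The reason is that updates of different birds commute.

We then show that individual updates relax in a bounded number of sweeps, by deleting one individual at a time. If all positive counts are large, individuals are nearly uncorrelated and a deletion costs almost nothing. If some count is small, we delete an individual who contributes to it. This costs a constant factor, but it can happen only a bounded number of times. The counts may therefore lie on any number of different scales.

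**Contributions.** For all exact observations allowed in [1], Theorem 1 gives relaxation time $O(1)$ and mixing time $O(\log M)$, uniformly in the data and for interactions of any strength. For tree models with exact counts at every variable, including bird migration, Corollary 1 shows that the worst-case relaxation time is $\Theta(|V|L^4)$. Theorem 2 treats the Poisson noise used in [1]. Our constants are not explicit. Section 4 shows that in general they must be exponential in the domain size, and that log-concavity of the noise alone does not suffice.

**Related Work.** The sampler combines the long moves of Diaconis and Sturmfels [2] with Dobra's basis [3]. Later work on CGMs proved hardness of exact inference and developed deterministic approximations [4–6]. For the *uniform* distribution, long moves were analyzed by Cryan et al. [7] on two-way tables with few rows, and by Stanley and Windisch [8] for augmenting Markov bases. Quattropani and Sau [9] proved that the gap of binomial splitting does not depend on the number of particles; in our terms this is one clique with no observations. Recent polynomial-time algorithms treat two-way tables and flows [10, 11], by other methods than this sampler. Individual exchanges that fix single-variable margins were studied by Caputo and Parisi [12] for product measures, and by Caputo and Morellini [13] for weakly interacting Ising models.

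We borrow several tools. Lemma 1 combines the dual certificates of Kook and Vempala [14] with the device of squaring a generator, as in Caputo [15]. The deletion step follows Carlen, Carvalho and Loss [16]. The variance estimates use a maximum-entropy Fourier representation, as in Barvinok and Hartigan [17], and a theorem of Barvinok and Samorodnitsky [18].

## 2 Problem Setup

An individual is a *cell* $x$ of the finite set $\mathcal X=\prod_{v\in V}\mathcal X_v$. Its law $p$ is positive and factorizes over a decomposable collection $\mathcal C$. Put $\Lambda=\max p/\min p$. An independent sample $x^1,\dots,x^M$ has a complete table $\mathbf n$ and clique tables $\mathbf n_{\mathcal C}=\mathbb A\mathbf n$. We observe the margins on a decomposable collection $\mathcal D$, each member of which lies in a clique. Let $\pi$ be the posterior law of $\mathbf n_{\mathcal C}$.

**The sampler.** Let $\mathcal U$ be a decomposable collection whose union is the set of unobserved variables. Fix a junction tree of $\mathcal D\cup\mathcal U$, and put $r=|\mathcal D|+|\mathcal U|$. Each edge of the tree has a separator $S$ and splits $V$ as $(A,S,B)$. The set $\mathcal M^*$ consists of the nonzero vectors of two kinds:

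- *Degree two:* $e_u+e_v-e_x-e_y$, where $x_S=y_S$ and exchanging $A$-coordinates turns $x,y$ into $u,v$.
- *Degree one:* $e_{x'}-e_x$, where $x$ and $x'$ agree outside some $U\in\mathcal U$.

Let $\mathcal M=\mathbb A\mathcal M^*$. The sampler of [1] picks $\mathbf z\in\mathcal M$ uniformly and resamples from $\pi$ on the line $\mathbf n_{\mathcal C}+\mathbb Z\mathbf z$. Its kernel $P$ is the average of the conditional expectations $P_{\mathbf z}$ given these lines.

**Measures of convergence.** The relaxation time $t_{\rm rel}$ is the least number such that
$$\operatorname{Var}_\pi f\le \frac{t_{\rm rel}}{|\mathcal M|}\sum_{\mathbf z\in\mathcal M}\|f-P_{\mathbf z}f\|^2\qquad\text{for all }f.\tag{1}$$
The mixing time $t_{\rm mix}$ is the number of moves needed to come within total variation distance $1/4$ of $\pi$ from every initial state. Since $P$ is positive semidefinite, the usual spectral bound gives
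$$\|P^t(\mathbf n_{\mathcal C},\cdot)-\pi\|_{\rm TV}\le\pi(\mathbf n_{\mathcal C})^{-1/2}e^{-t/t_{\rm rel}}.\tag{2}$$

Throughout, $K$ and $c$ are positive constants that may change from line to line. They never depend on $M$ or on the observed counts.

## 3 Convergence

**Theorem 1.** *The following hold for every $M\ge1$ and all consistent observed tables.*

*(a) $t_{\rm rel}\le\tau|\mathcal M|$, where $\tau$ depends only on $|\mathcal X|$, $r$ and $\Lambda$.*

*(b) If the members of $\mathcal D$ are pairwise disjoint, $\tau$ can be taken to depend only on $r$ and $\Lambda$.*

*(c) $t_{\rm mix}\le K\log(M+1)$, where $K$ depends only on the model.*

At stationarity, the average of a statistic over $t$ moves has variance at most $2t_{\rm rel}/t$ times its posterior variance. So after a logarithmic burn-in, an E step accurate to a fixed fraction of a posterior standard deviation takes a number of moves independent of $M$.

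Sections 3.1 and 3.2 prove (a) and (b), and Section 3.3 proves (c). The longer estimates are proved in the supplementary material below.

### 3.1 From individual updates to collective moves

Contract every edge of the junction tree that joins two members of $\mathcal U$, and call the result $\mathcal T$. Its nodes are the observed sets and some *hidden nodes*, each disjoint from all other nodes. Its separators contain only observed variables.

A *slot* is a node together with a value of its observed variables, so a hidden node has one slot. Let $a_x$ be the indicator vector of the slots used by $x$. The data are $b=\sum_m a_{x^m}$. They determine the number $b_S(j)$ of individuals with value $j$ on a separator $S$. Given $b$, the ordered sample $\omega$ has law $\mu_b(\omega)\propto\prod_m p(x^m)$.

An *update* $\alpha$ is an involution on samples, with a rate $\kappa_\alpha(\omega)$. There are two kinds.

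- An *exchange* is specified by an edge of $\mathcal T$ and two individuals. If they have the same separator value $j$, it exchanges their $A$-coordinates, at rate $1/(b_S(j)-1)$.
- A *flip* is specified by $U\in\mathcal U$, an individual, and two values in $\mathcal X_U$. If the individual has one of these values, it receives the other, at rate $1/|\mathcal X_U|$.

In all other cases the update does nothing and has rate zero. The total rate of the updates involving a given individual is at most $2r$. Define
$$Q_\alpha f=f-E[f\mid\{\omega,\alpha\omega\}],\qquad H=\sum_\alpha\kappa_\alpha Q_\alpha,\qquad \mathcal E_b(f)=\langle f,Hf\rangle=\sum_\alpha E[\kappa_\alpha(Q_\alpha f)^2].$$
Let $\gamma(b)$ be the least constant such that $\operatorname{Var}f\le\gamma(b)\mathcal E_b(f)$ for all $f$ symmetric in the individuals.

**Lemma 1.** $t_{\rm rel}\le(1+4r\gamma(b))\,|\mathcal M|$.

*Proof.* Assume $\gamma(b)<\infty$. Let $\mathbf z$ range over $\mathcal M\cup\{0\}$ modulo sign, with $P_0$ the identity on functions of $\mathbf n_{\mathcal C}$. Let $h_{\alpha,\mathbf z}$ be $\kappa_\alpha Q_\alpha$ times the indicator that $\alpha$ changes $\mathbf n_{\mathcal C}$ by $\pm\mathbf z$. Put $H_{\mathbf z}=\sum_\alpha h_{\alpha,\mathbf z}$, so that $H=\sum_{\mathbf z}H_{\mathbf z}$.

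The rate and the indicator are invariant under $\alpha$, so $h_{\alpha,\mathbf z}$ is positive semidefinite. It reads and changes only the individuals of $\alpha$, because $\mu_b$ has product weights. If $\alpha$ and $\beta$ share no individual, then $h_{\alpha,\mathbf z}$ and $h_{\beta,\mathbf z'}$ commute, and their product is positive semidefinite. Write $\alpha\sim\beta$ if they share an individual. For any $g$,
$$\sum_{\mathbf z}\|H_{\mathbf z}g\|^2-\|Hg\|^2=-\sum_{\alpha,\beta}\sum_{\mathbf z\ne\mathbf z'}\langle h_{\alpha,\mathbf z}g,h_{\beta,\mathbf z'}g\rangle\le\sum_{\alpha\sim\beta}E\big[\kappa_\alpha\kappa_\beta|Q_\alpha g||Q_\beta g|\big]\le4r\,\mathcal E_b(g).$$
The last step uses $2|st|\le s^2+t^2$ and $\sum_{\beta\sim\alpha}\kappa_\beta\le4r$.

Let $f$ be a mean-zero function of $\mathbf n_{\mathcal C}$. Solve $Hg=f$ among symmetric mean-zero functions. Then $\mathcal E_b(g)\le\gamma(b)\|f\|^2$. Since $P_{\mathbf z}f$ is constant along lines in direction $\mathbf z$, we have $H_{\mathbf z}P_{\mathbf z}f=0$. Hence
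$$\|f\|^4=\Big(\sum_{\mathbf z}\langle f-P_{\mathbf z}f,H_{\mathbf z}g\rangle\Big)^2\le(1+4r\gamma(b))\|f\|^2\sum_{\mathbf z}\|f-P_{\mathbf z}f\|^2.\qquad\square$$

### 3.2 Deleting one individual

It remains to bound $\gamma(b)$. Our first lemma permits any one deletion at a constant cost.

**Lemma 2.** *If $x$ occurs in some sample with data $b$, then $\gamma(b)\le K_1(1+\gamma(b-a_x))$, where $K_1$ depends only on $r$ and $\Lambda$.*

*Proof.* Create $b(s)$ distinguishable *tokens* for each slot $s$. Let each token of a hidden node carry a value of that node's variables. For each edge of $\mathcal T$ and each separator value $j$, choose a bijection between the tokens at its two ends that show $j$. These choices form a *state*. Following the bijections assembles $M$ individuals, and we weight the state by $\prod_m p(x^m)$.

Every sample arises from equally many states with numbered individuals, so we may study symmetric functions on states. An exchange composes one bijection with a transposition. An update changes the weight by a factor of at most $\Lambda^2$, so $\mathcal E_b(f)$ is within constant factors of $\sum_\alpha E[\kappa_\alpha(f\circ\alpha-f)^2]$.

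Mark one token in each slot of $x$. For an edge $e$, let $\sigma$ be the bijection for the value $x_S$. Let $u,u'$ be the marked tokens in its domain and range, and put $t_e=\sigma^{-1}(u')$. Replace $\sigma$ by $\sigma\circ(u\ t_e)$ on every edge. The marked tokens now form one individual, with hidden values $h$, and the rest form a state $\omega'$ for $b'=b-a_x$.

This is a bijection from states to triples $(\omega',(t_e),h)$, and it uses fewer than $r$ exchanges. Thus $\mu_b$ is within constant factors of the product of $\mu_{b'}$ with uniform laws for the $t_e$ and $h$. As in [19], we may compute variances and energies under this product law at a constant cost. Write
$$\operatorname{Var}f=\operatorname{Var}F+E\operatorname{Var}(f\mid\omega'),\qquad F=E[f\mid\omega'].$$

The function $F$ is unchanged by relabeling tokens within slots, so it depends only on the table of $\omega'$. Therefore $\operatorname{Var}F\le\gamma(b')\mathcal E_{b'}(F)$. For fixed $(t_e)$ and $h$, distinct updates of $\omega'$ induce distinct updates of the original state, since a conjugate of a transposition is a transposition. Their rates differ by a factor of at most two. Jensen's inequality gives $\mathcal E_{b'}(F)\le K\mathcal E_b(f)$.

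For the second term we use the Efron–Stein inequality. Split $h$ into at most $r$ blocks, each inside some $U\in\mathcal U$. The variance due to a block is at most that due to resampling $h_U$, which is at most $K\mathcal E_b(f)$. Resampling $t=t_e$ as $t'$ replaces $\sigma$ by $\sigma'=\sigma(u\ t)(u\ t')$. If $u,t,t'$ are distinct, this equals $\sigma(u\ t')(t\ t')$. In every case, reading $(v\ v)$ as the identity,
$$(f(\sigma)-f(\sigma'))^2\le2\big(f(\sigma)-f(\sigma(u\ t'))\big)^2+2\big(f(\sigma')-f(\sigma'(t\ t'))\big)^2.$$
Here $t'$ is uniform given $\sigma$, and $t$ is uniform given $\sigma'$. Each of these transpositions has rate at least $1/b_S(x_S)$, so both terms have expectation at most $K\mathcal E_b(f)$. $\square$

We treat parts (a) and (b) together. The *tracked counts* are the entries of $b$ in case (a), and the single number $M$ in case (b). Let $k$ be the smallest positive tracked count. In the rest of this subsection, constants depend only on the parameters allowed for $\tau$.

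**Lemma 3.** *There are $k_0$ and $K_2\ge1$ such that, if $k\ge k_0$, every $\varphi:\mathcal X\to\mathbb R$ satisfies*
$$\operatorname{Var}_{\mu_b}\sum_m\varphi(x^m)\le\eta\,E\sum_m\varphi(x^m)^2,\qquad\eta=1+K_2k^{-1/5}.$$

Lemma 3 is proved in Sections S.2 and S.3.

*Proof of Theorem 1(a,b).* Enlarge $k_0$ so that $k_0\ge4K_2$, and choose $\xi\ge4K_2$ with $\exp(\xi k_0^{-6/5})\ge2K_1$. Define
$$\Gamma(b)=\exp\Big(\xi\sum_{\text{tracked counts }t}\ \sum_{s=1}^{t}s^{-6/5}\Big).$$
The series converges, and there are at most $r|\mathcal X|$ tracked counts in case (a) and one in case (b). So $\Gamma$ is bounded, and by Lemma 1 it suffices to show $\gamma(b)\le\Gamma(b)$. We use induction on $M$; the case $M=0$ is trivial.

If $k\le k_0$, choose an individual $x$ contributing to the smallest count. Lemma 2 gives $\gamma(b)\le2K_1\Gamma(b-a_x)\le\Gamma(b)$.

Suppose $k>k_0$. Let $f$ be symmetric with mean zero, and put $\varphi(x)=E[f\mid x^1=x]$. Then
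$$M\,E\varphi(x^1)^2=\operatorname{Cov}\Big(f,\sum_m\varphi(x^m)\Big)\le\big(\eta\operatorname{Var}f\cdot M\,E\varphi(x^1)^2\big)^{1/2},$$
so $M\,E\varphi(x^1)^2\le\eta\operatorname{Var}f$. Given $x^m$, the other individuals have law $\mu_{b-a_{x^m}}$. The law of total variance and the induction hypothesis yield
$$(M-\eta)\operatorname{Var}f\le\sum_mE\operatorname{Var}(f\mid x^m)\le\sum_\alpha E\Big[(Q_\alpha f)^2\sum_{m\notin\alpha}\Gamma(b-a_{x^m})\,\kappa_\alpha^{(m)}\Big],\tag{3}$$
where $\kappa^{(m)}_\alpha\ge\kappa_\alpha$ is the rate of $\alpha$ after individual $m$ is deleted.

We have $\sum_{m\notin\alpha}\kappa_\alpha^{(m)}\le(M-1)\kappa_\alpha$. This is clear for flips. For an exchange with $b_S(j)=s$, the sum is at most $(M-s)/(s-1)+1=(M-1)/(s-1)$.

At least $k-2$ individuals outside $\alpha$ contribute to the smallest count. The inner sum in (3) is therefore at most
$$\Gamma(b)\kappa_\alpha\big[M-1-(k-2)(1-e^{-\xi k^{-6/5}})\big].$$
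Finally, $(k-2)(1-e^{-\xi k^{-6/5}})\ge\frac k4\min\{1,\xi k^{-6/5}\}\ge K_2k^{-1/5}$. The bracket is thus at most $M-\eta$, which is positive, and (3) gives $\operatorname{Var}f\le\Gamma(b)\mathcal E_b(f)$. $\square$

**Corollary 1.** *Let $p$ be a pairwise model on a tree, with $L\ge2$ values per variable and with the entries of each edge potential within a factor $\Lambda_0$ of one another. Observe every single-variable margin, and use the same tree as the junction tree of $\mathcal D$. The supremum of $t_{\rm rel}$ over all populations and data is $\Theta(|V|L^4)$, with constants depending only on $\Lambda_0$.*

*Proof.* By Equation (2) of [1], the edge tables are independent under $\pi$, and each has the posterior of a two-variable model. The nonzero moves are the $2\times2$ moves in single edge tables, so $|\mathcal M|=\Theta(|V|L^4)$. Apply Theorem 1(b) with $r=2$ to each edge, and combine the inequalities (1) by Efron–Stein. This gives $t_{\rm rel}\le\tau|\mathcal M|$.

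For the lower bound, take two individuals who differ exactly at the two ends of one edge. The posterior has two states, joined only by one pair $\pm\mathbf z$, so $t_{\rm rel}=|\mathcal M|/2$. $\square$

### 3.3 Arbitrary initial tables

An initial state can have probability exponentially small in $M$, so (2) alone gives only $t_{\rm mix}=O(M)$. We show that some move always removes a fixed fraction of the deficit in log-probability. For real tables $\mathbf n\ge0$, put
$$\Phi(\mathbf n)=\sum_x\Big(n(x)\log\frac{n(x)}{p(x)}-n(x)\Big).$$

**Lemma 4.** *Let $\Delta>0$. Suppose $\Phi(\mathbf n+t\mathbf z)\ge\Phi(\mathbf n)-\Delta$ whenever $\mathbf z\in\mathcal M^*$, $t\in\mathbb R$ and $\mathbf n+t\mathbf z\ge0$. Then $\Phi(\mathbf n')\ge\Phi(\mathbf n)-K\Delta$ for every real table $\mathbf n'\ge0$ with the same total and observed margins.*

Lemma 4 is proved in Section S.4. We state the next step so that it also applies to noisy observations. Let $\pi^*$ be the posterior of the complete table, and put $\Psi(\mathbf n)=\log(\max\pi^*/\pi^*(\mathbf n))$ on its support. Write $\ell=\log(M+1)$.

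**Lemma 5.** *Suppose that $t_{\rm rel}\le K$ and $\Psi\le KM\ell$, and that for each $\mathbf n$ in the support there are $\mathbf z\in\mathcal M^*$ and $\delta\in\mathbb Z$ with*
$$\Psi(\mathbf n+\delta\mathbf z)\le\Psi(\mathbf n)-c\min\{\Psi(\mathbf n),M\}+K\ell.\tag{4}$$
*Then $t_{\rm mix}=O(\ell)$.*

*Proof.* Put $W=\log(\max\pi/\pi)$. There are at most $(M+1)^{|\mathcal X|}$ complete tables, so $W(\mathbf n_{\mathcal C})=\min\{\Psi(\mathbf n):\mathbb A\mathbf n=\mathbf n_{\mathcal C}\}+O(\ell)$. Thus (4) also holds for $W$ and $\mathcal M$.

After a move, the expectation of $W$ exceeds its minimum on the chosen line by at most the entropy of the step, which is at most $\ell$. Averaging over moves gives
$$PW\le W-c\min\{W,M\}+K\ell.$$
Let $g(w)=w/M+\log(1+w)$. This function is increasing and concave, and $g'(w)\min\{w,M\}\ge1/2$ for $w\ge1$. By Jensen's inequality, there is $K'$ such that, for large $M$, the expectation of $g(W)$ falls by a positive constant whenever $W>K'\ell$. Since $g(W)=O(\ell)$, the chain reaches $\{W\le K'\ell\}$ in expected time $O(\ell)$. For bounded $M$, enlarging $K'$ puts every state in this set.

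On this set $\pi\ge e^{-O(\ell)}$. Markov's inequality, the strong Markov property and (2) finish the proof. $\square$

*Proof of Theorem 1(c).* By Stirling's formula, $\Psi-\Phi$ is constant on the support up to $O(\ell)$. Apply Lemma 4 with $\mathbf n'$ a mode, and with $\Delta$ equal to one plus the largest decrease of $\Phi$ along a move. Rounding the best step length toward zero changes $\Phi$ by $O(\ell)$. This gives (4). Also $\Psi\le M\log(1/\min p)$, so Lemma 5 applies. $\square$

### 3.4 Noisy observations

Now let $\mathcal D=\emptyset$, and let $\mathcal R$ be any collection of subsets of cliques. For each entry $n$ of each margin in $\mathcal R$, we observe an independent Poisson count with mean $\lambda_1n+\lambda_0$, where $\lambda_0,\lambda_1>0$.

**Theorem 2.** *Fix the model and a number $B$. If all observed counts are at most $BM$, then $t_{\rm rel}\le K$ and $t_{\rm mix}\le K\log(M+1)$.*

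For $B>\lambda_1$, data drawn from the model violate the hypothesis with probability exponentially small in $M$. The proof is in Section S.5.

## 4 Examples

**The logarithm is needed.** Take one unobserved uniform variable with three values, which is a binomial splitting process [9]. Start with every individual at the first value. Given the first $t$ directions, $n(1)$ is binomial with a success probability that is a multiple of $2^{-t}$. This probability differs from $1/3$ by at least $2^{-t}/3$. Chebyshev's inequality gives $t_{\rm mix}\ge\frac12\log_2M-O(1)$.

**Disjointness is needed in Theorem 1(b).** Take a 3-regular bipartite expander with $L$ vertices per side, in which every set of $L$ vertices has at least $hL$ outgoing edges, for a fixed $h>0$. Let $\chi$ be a proper edge coloring by $\mathbb Z_3$. Let $X_2,X_3$ range over the two sides, and $X_1,X_4$ over $\mathbb Z_3$. A cell is *rewarded* if $x_2x_3$ is an edge $e$ and $x_1=x_4\in\{\chi(e),\chi(e)+1\}$. Give rewarded cells weight $\Lambda$ and all others weight 1, and take $\mathcal C=\{V\}$. Observe that $\mathbf n_{12}$ and $\mathbf n_{34}$ are all ones and that $\mathbf n_{23}$ is the adjacency matrix.

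A table now assigns to each vertex a bijection from its edges to $\mathbb Z_3$, and a move changes at most one bijection. Say that a vertex has type 0 if its bijection is $\chi$, has type 1 if it is $\chi+1$, and is *bad* otherwise. Every bad vertex meets an unrewarded edge. Every edge leaving the type-0 vertices is unrewarded or meets a bad vertex. So a table with exactly $L$ vertices of type 0 has at least $hL/7$ unrewarded edges.

These tables have total weight at most $36^L\Lambda^{3L-hL/7}$. They separate the all-0 table from the all-1 table, each of weight $\Lambda^{3L}$. For $\Lambda=72^{7/h}$, the bottleneck bound gives $t_{\rm rel}\ge2^{L-1}$, although $r=3$ and $|\mathcal M|$ is polynomial in $L$.

**Log-concave noise is not enough.** Take two independent fair bits, with $\mathcal C=\mathcal U=\{V\}$, so that all moves have degree one. Observe each entry $n$ of both single-variable margins with Laplace likelihood $\frac12e^{-|y-n|}$, where $y=M/2$. Both margins then have bounded posterior variance. A step of length $\delta$ changes some margin entry by $\pm\delta$, so $E\delta^2=O(1)$ at stationarity. But given the margins, $n(0,0)$ is hypergeometric, typically with variance of order $M$. Testing (1) with this count gives $t_{\rm rel}=\Omega(M)$.

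**Concluding Remarks.** For exact observations, these results determine how the worst-case number of moves depends on the population size. Explicit bounds on $\tau$ would make them more useful in practice, and by Lemma 1 it suffices to find such bounds for individual updates. It also remains to determine which moves restore a bounded relaxation time under sharply concentrated noise.

## Supplementary Material

### S.1 A basis of heavy cells

Let $O$ be the set of observed variables. The vector $a_x$ depends only on $x_O$, and it determines $x_O$.

**Lemma S.1.** *Let $Y$ be the set of cells of $\mathcal X_O$ that use only slots from a given set, and let $\nu(x)=e^{\theta\cdot a_x}$. There is an ordering of $Y$ with the following properties, where a cell is called* basic *if it is the first to use one of its slots.*

1. *If $y$ precedes $x$, then $\nu(y)\ge\nu(x)/2$.*
2. *The vectors $a_x$ of the basic cells are linearly independent.*
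3. *For every other cell $x$ there are earlier cells $y,u,v$ such that an exchange along an edge of $\mathcal T$ turns $x,y$ into $u,v$. In particular, $a_x=a_u+a_v-a_y$.*

*Proof.* Perturb $\theta$ slightly so that the scores $\theta\cdot a_x$ are distinct, and order by decreasing score. This gives 1. Each basic vector is nonzero in a coordinate where all earlier vectors vanish, which gives 2.

Let $x$ be nonbasic. For each node of $\mathcal T$, some earlier cell agrees with $x$ at that node. The difference of their scores is a sum over the branches at the node. So replacing $x$ by that cell on one suitable branch increases the score, and the result lies in $Y$. Let the node point along the edge leading to this branch.

A tree has fewer edges than nodes, so some edge is chosen from both ends. Let $u$ and $v$ result from making one of its two replacements, and let $y$ result from making both. The two gains in score add, so all three cells precede $x$. $\square$

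### S.2 Proof of Lemma 3 in case (a)

Given the observed parts of the individuals, their hidden parts are independent. By the law of total variance, it suffices to treat functions $\varphi$ of the observed part. The marginal of $p$ on $\mathcal X_O$ again has ratio at most $\Lambda$. So here and in Section S.3, cells are elements of $\mathcal X_O$.

Let $Y$ consist of the cells whose slots all have positive counts. The real table $\prod_N b_N(x_N)/\prod_S b_S(x_S)$, with products over the nodes and edges of $\mathcal T$, has data $b$ and is positive on $Y$. Hence the minimizer of $\Phi$ among real tables with data $b$ is positive on $Y$, and has the form $m_x=p(x)e^{\theta\cdot a_x}$ there. The posterior table is distributed as independent Poisson$(m_x)$ variables $n_x$, $x\in Y$, conditioned on $\sum n_xa_x=b$.

Apply Lemma S.1. A basic cell comes first in a slot of total mass at least $k$, so it has $m_x\ge ck$. Let $c_x$ be the coordinate vector of $a_x$ in the basis of basic cells. By property 3, it has bounded integer entries and involves only basic cells $y$ no later than $x$. These satisfy $m_y\ge m_x/(2\Lambda)$.

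For $t$ with one coordinate $t_y\in[-\pi,\pi]$ per basic cell, define
$$\chi(t)=\exp\sum_xm_x\big(e^{ic_x\cdot t}-1-ic_x\cdot t\big),\qquad\langle F\rangle=\frac{\int F\chi}{\int\chi}.$$
Fourier inversion and the Poisson identity $E[n_xF(\mathbf n)]=m_xE[F(\mathbf n+e_x)]$ give the posterior moments
$$En_x=m_x\langle e^{ic_x\cdot t}\rangle,\qquad E[n_xn_y]=\mathbf 1_{x=y}En_x+m_xm_y\langle e^{i(c_x+c_y)\cdot t}\rangle.$$
With $G=\sum_x\varphi(x)m_x(e^{ic_x\cdot t}-1)$, it follows that
$$\operatorname{Var}\sum_x\varphi(x)n_x\le E\Big(\sum_x\varphi(x)(n_x-m_x)\Big)^2=\sum_x\varphi(x)^2En_x+\langle G^2\rangle.\tag{5}$$

Change variables to $s_y=\sqrt{m_y}\,t_y$, and put $l_x=\sqrt{m_x}\,c_x\cdot t$. The bounds above give $|l_x|\le K|s|$ and $|c_x\cdot t|\le K|s|/\sqrt k$. Let $\chi_0=\exp(-\frac12\sum l_x^2)$. The exponents of $\chi$ and $\chi_0$ differ by $O(|s|^3/\sqrt k)$. The basic cells alone make both real parts at most $-2|s|^2/\pi^2$. Thus
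$$|\chi-\chi_0|\le Kk^{-1/2}|s|^3e^{-2|s|^2/\pi^2},\qquad\int\chi_0\,ds\ge c.$$

Put $\|\varphi\|^2=\sum m_x\varphi(x)^2$. Then $G=iG_0+O(\|\varphi\||s|^2/\sqrt k)$, where $G_0=\sum\varphi(x)\sqrt{m_x}\,l_x$ is real and $O(\|\varphi\||s|)$. For large $k$ we obtain
$$En_x=m_x\big(1+O(k^{-1/2})\big),\qquad\langle G^2\rangle=-\frac{\int G_0^2\chi_0}{\int\chi_0}+O\big(\|\varphi\|^2k^{-1/2}\big).$$
The main term of $\langle G^2\rangle$ is nonpositive, so (5) proves the lemma. $\square$

### S.3 Proof of Lemma 3 in case (b)

Let $d=|\mathcal D|$. If $d\le1$ the sum is deterministic, so assume $d\ge2$. The observed tokens form a set $T$ with $d$ parts of size $M$. In this section $x,y,z$ denote *transversals*, which contain one token from each part. The population is a partition of $T$ into transversals, with probability proportional to $\prod w(x)$, where $1\le w\le\Lambda$. Let $Z(T)$ be the sum of these products over partitions, and $\bar Z(T)$ their average. We prove the lemma for all functions of transversals. Put $\varepsilon=M^{-2/5}$.

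**Concentration.** Barvinok and Samorodnitsky [18] prove the following for positive weights $w$ with bounded ratio and $M\ge2$. There are $\zeta>0$ and a function $\theta$ on tokens, summing to zero on each part, such that $q(x)=w(x)e^{\sum_v\theta(x_v)}/\zeta$ averages to 1 over the transversals through each token. Moreover, $M^{-K}\le\bar Z_q(T)\le M^K$, where $K$ depends only on $d$ and the ratio.

The weights $q$ and $w$ define the same law. We have $\bar Z_w=\zeta^M\bar Z_q$, and Jensen's inequality gives $\zeta\le\operatorname{avg}w$. Apply this also to the weights $qe^{\pm\varepsilon\psi}$, where $|\psi|\le1$. With Hoeffding's lemma,
$$Ee^{\pm\varepsilon\sum_m\psi(x^m)}\le M^K\big(\operatorname{avg}qe^{\pm\varepsilon\psi}\big)^M\le M^Ke^{\pm\varepsilon M\operatorname{avg}(q\psi)+M\varepsilon^2/2}.$$
So the population average of $\psi$ is within $\varepsilon$ of $\operatorname{avg}(q\psi)$, except with probability $2M^Ke^{-M^{1/5}/2}$.

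Now consider the average of a bounded function over all $(d-1)$-tuples of individuals. Replace the empirical law by the law with density $q$, one argument at a time, and take a union bound over the polynomially many values of the other arguments. This average is within $O(\varepsilon)$ of its mean, except with probability $O(M^{-2})$.

**Inserting three individuals.** Fix disjoint $x,y,z$, and draw a weighted partition of $T_0=T-x-y-z$. Index individuals by their first tokens. To *insert* $x$, add it as a new individual. Then, for each $v=2,\dots,d$, exchange its $v$th token with that of a uniformly chosen individual, possibly itself. Insertion takes uniform partitions to uniform partitions.

For $I\subseteq\{x,y,z\}$, let $W_I$ be the factor by which the weight changes when the members of $I$ are inserted in a fixed order. It lies between positive constants, and
$$R_I:=EW_I=\bar Z(T_0+I)/\bar Z(T_0).$$

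Couple these insertions by giving each of $x,y,z$ its own $d-1$ independent random orderings of the first part of $T$. Each choice takes the first token present in the corresponding ordering. Let $T_x$ contain $x_1$ and the first three tokens of each ordering of $x$, and define $T_y,T_z$ likewise. Two given sets meet with probability $O(1/M)$, and two of the three pairs meet with probability $O(M^{-2})$.

If $T_z$ is disjoint from the sets of the members of $I$, then $W_{I+z}=W_IW_z$, and similarly for $x$ and $y$. So unless two pairs meet,
$$W_{xyz}=W_{xy}W_z+W_{xz}W_y+W_{yz}W_x-2W_xW_yW_z.$$
Let $U_I$ be the expectation of $W_I$ given the partition of $T_0$. By independence of the orderings, $D_{xy}:=U_{xy}-U_xU_y=O(1/M)$, and
$$U_{xyz}=U_xU_yU_z+D_{xy}U_z+D_{xz}U_y+D_{yz}U_x+O(M^{-2}).$$

Up to $O(1/M)$, the variable $U_x$ is an average of a bounded function over $(d-1)$-tuples of individuals. Hence $U_x-R_x$ has mean zero and third absolute moment $O(\varepsilon^3)$. Taking expectations gives
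$$g_{xy}:=\frac{R_{xy}}{R_xR_y}-1=O(\varepsilon^2),\qquad\frac{R_{xyz}}{R_xR_yR_z}=1+g_{xy}+g_{xz}+g_{yz}+O(\varepsilon^3).$$
Thus $I\mapsto\log\bar Z(T_0+I)$ has second differences $O(\varepsilon^2)$ and third difference $O(\varepsilon^3)$. The same holds for $\log Z$, since $\log M!$ has second and third differences $O(M^{-1})$ and $O(M^{-2})$.

Define
$$J(x,z)=\log\frac{Z(T)\,Z(T-x-z)}{Z(T-x)\,Z(T-z)}.$$
We have shown that $J(x,z)=O(\varepsilon^2)$ and
$$J(x,z)+J(y,z)=J(x\cup y,z)+O(\varepsilon^3).\tag{6}$$

**Approximate additivity.** Call a function of $x$ *additive* if it is a sum of functions of single tokens. Let $y,y'$ be disjoint from each other and from $x,z$. Write $y'[u]$ for $y'$ with the token $u$ substituted in its part. Put $h_v=(x_1,\dots,x_v,y_{v+1},\dots,y_d)$. The pairs $h_v,y'[y_v]$ and $h_{v-1},y'[x_v]$ have the same union. Applying (6) and summing over $v$,
$$J(x,z)=J(y,z)+\sum_v\big(J(y'[x_v],z)-J(y'[y_v],z)\big)+O(\varepsilon^3).$$

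Average the main term over all $y,y'$ disjoint from each other and from $z$, reading undefined terms as zero. The result $A_z(x)$ is additive in $x$ and is $O(\varepsilon^2)$ everywhere. Only a fraction $O(1/M)$ of the pairs meet a given $x$ disjoint from $z$. Hence $J(x,z)=A_z(x)+O(\varepsilon^3)$ for all such $x$.

**The variance.** The probability that $x$ belongs to the partition is $\rho(x)=w(x)Z(T-x)/Z(T)$. By insertion, this is $O(M^{1-d})$. An additive function has the same sum over every partition. We may therefore assume that $\varphi$ is orthogonal to the additive functions in $L^2(\rho)$, since projection only reduces $\sum\rho\varphi^2$. Now
$$\operatorname{Var}\sum_m\varphi(x^m)=\sum_x\rho(x)\varphi(x)^2+\sum_{x,z}\rho(x)\rho(z)\varphi(x)\varphi(z)\,C(x,z),$$
where $C=e^J-1$ for disjoint $x,z$, and $C=-1$ otherwise.

By orthogonality, we may subtract from $C$ the function $A_z(x)-|x\cap z|$, which is additive in $x$. The remainder is $O(\varepsilon^3)$, $O(\varepsilon^2)$ or $O(1)$ according as $|x\cap z|$ is 0, 1 or larger. Its absolute row and column sums, weighted by $\rho$, are
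$$O(M\varepsilon^3+\varepsilon^2+1/M)=O(M^{-1/5}).$$
By the Schur test, the double sum is at most $KM^{-1/5}\sum\rho\varphi^2$. $\square$

### S.4 Proof of Lemma 4

For a table $m(x)=p(x)e^{\theta\cdot a_x}$, let $\mathrm{KL}(\mathbf n\|m)=\sum_x(n\log(n/m)-n+m)\ge0$. Then
$$\Phi(\mathbf n)-\Phi(\mathbf n')=\mathrm{KL}(\mathbf n\|m)-\mathrm{KL}(\mathbf n'\|m).$$
It suffices to find such an $m$ with $\mathrm{KL}(\mathbf n\|m)\le K\Delta$.

**Single moves.** Put $\tilde n=n+\Delta$ and $\lambda=\log(\tilde n/p)$. By convexity, the derivative of $\Phi(\mathbf n+t\mathbf z)$ at a feasible $t>0$ is at least $-\Delta/t$. Taking $t=\min\{h,\Delta\}/2$ and using $\log(\tilde n/n)\le\Delta/n$ gives
$$-\mathbf z\cdot\lambda\le K(1+\Delta/h)\quad\text{if }n\ge h>0\text{ on the negative entries of }\mathbf z.\tag{7}$$
Taking $t=\sqrt{\Delta h}$ in both directions gives
$$|\mathbf z\cdot\lambda|\le K\sqrt{\Delta/h}\quad\text{if }n\ge h\ge4\Delta\text{ on the support of }\mathbf z.\tag{8}$$

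For a degree-one move from $x$ to $x'$, we have $\tilde n(x)\le K\tilde n(x')$. This follows from (7) if $n(x)\ge\Delta$, and is trivial otherwise. So cells with the same observed part have comparable values of $\tilde n$.

**A coarse approximation.** Add the nodes of $\mathcal T$ one at a time, each adjacent to an earlier one. Let $W$ be the set of variables so far, $N$ the next node, and $S$ the separator joining them. Write $\tilde n_W$ for the $W$-margin of $\tilde n$ evaluated at a fixed cell $x$. We claim that
$$K^{-1}\le\frac{\tilde n_{W\cup N}\,\tilde n_S}{\tilde n_W\,\tilde n_N}\le e^{K(1+\Delta/n(x))},$$
where the upper bound is vacuous if $n(x)=0$. Each margin is within a factor $|\mathcal X|$ of its largest term.

For the lower bound, let $u,v$ be the fullest cells agreeing with $x$ on $W$ and on $N$. Their exchange produces one cell agreeing with $x$ on $W\cup N$, and one agreeing on $S$. If $n(u),n(v)\ge\Delta$, use (7). Otherwise $\tilde n(u)\tilde n(v)\le2\Delta\tilde n_S\le2\tilde n_{W\cup N}\tilde n_S$.

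For the upper bound, exchange the fullest cells agreeing with $x$ on $W\cup N$ and on $S$. Both have count at least $n(x)$, so (7) applies with $h=n(x)$. This proves the claim.

Let $\nu(x)$ be $\prod_N\tilde n_N/\prod_S\tilde n_S$, evaluated with the hidden variables set to fixed reference values. Then $\log\nu(x)$ is linear in $a_x$. The margins at hidden nodes vary only by constant factors, so multiplying the claimed inequalities gives
$$\nu(x)/K\le\tilde n(x)\le\nu(x)\,e^{K(1+\Delta/n(x))}.\tag{9}$$

**Refinement.** Apply Lemma S.1 to $\nu$ and $Y=\mathcal X_O$, identified with the cells having the reference hidden values. Choose $m=pe^{\theta\cdot a}$ equal to $\tilde n$ on basic cells with $n\ge\Delta$, and equal to $\nu$ on the other basic cells. By (9), $\log(m/\nu)$ is bounded on basic cells. By property 3, it is bounded everywhere.

Let $K_3$ be large, and suppose $\nu(x)\ge K_3\Delta$. By (9) and property 1, every cell whose observed part is no later than that of $x$ has $n\ge c\nu(x)\ge4\Delta$. The function $\log(\tilde n/m)$ vanishes on the basic cells among them, and its inner product with any move $\mathbf z$ is $\mathbf z\cdot\lambda$. Apply (8) inductively along the exchanges of property 3, and then along degree-one moves. This gives
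$$|\log(\tilde n(x)/m(x))|\le K\sqrt{\Delta/\nu(x)}.$$
The contribution of $x$ to the divergence is therefore at most $(n(x)-m(x))^2/m(x)\le K\Delta$.

If $\nu(x)<K_3\Delta$, then $m(x)\le K\Delta$, and (9) gives $n(x)\le K\Delta$. It also gives $n(x)\log(n(x)/m(x))\le K(n(x)+\Delta)$. Again the contribution is at most $K\Delta$. $\square$

### S.5 Proof of Theorem 2

For bounded $M$ there are finitely many data sets, and each chain is irreducible. So assume that $M$ is large.

We first study the sampler on complete tables that uses only degree-one moves. These moves form a connected graph on the $N=|\mathcal X|$ cells. Let $a$ range over the noisily observed entries, with true counts $n(a)$ and observations $y_a$. Each margin sums to $M$, so up to an additive constant,
$$\Psi(\mathbf n)=\sum_x\big(\log n(x)!-n(x)\log p(x)\big)-\sum_ay_a\log(\lambda_1n(a)+\lambda_0).$$
In particular, $\Psi\le KM\log(M+1)$. Extended to real tables by the gamma function, $\Psi$ is convex, with Hessian at least $I/(M+1)$.

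**Leaving the boundary.** Suppose adjacent cells $x,x'$ together hold $s\ge\epsilon M$ individuals, and $n(x)=t\le s/2$. Moving one individual to $x$ multiplies the posterior by at least
$$\frac{s-t}{\Lambda(t+1)}\,(1-2/s)^{|\mathcal R|BM}.$$
So there is $\epsilon'\in(0,\epsilon/8)$, independent of $M$, such that this factor is at least 2 for $t\le2\epsilon'M$. By symmetry, resampling this line leaves at least $\epsilon'M$ individuals in each of the two cells with probability $1-o(1)$.

Put $\epsilon_1=1/N$ and $\epsilon_{i+1}=\epsilon_i'$. Call a table *interior* if all its entries are at least $\epsilon_NM$. List the cells $x_1,\dots,x_N$, starting with the fullest, so that each is adjacent to an earlier one. Resampling these $N-1$ edges in order reaches the interior with probability at least $1/2$.

If a table is not interior, consider the first $i$ with $n(x_i)<\epsilon_iM$. Its edge gives a line on which $\Psi$ falls by $cM$. In particular, a mode $\mathbf n^*$ is interior.

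**Descent.** Where all entries are at least $\epsilon_NM/2$, the Hessian is $O(1/M)$ and derivatives along moves are bounded. At an interior table, let $G$ be the largest absolute derivative along a move. Connectivity and strong convexity give $\Psi\le KMG^2\le K_4M$. A step of length $\lfloor cMG\rfloor$ lowers $\Psi$ by at least $c\Psi-K$. Thus (4) holds at every table.

**Drift.** A log-concave law $q$ on the integers satisfies $E_q\log(\max q/q)\le1$ [20]. So at each step, $\Psi$ exceeds its minimum on the chosen line by a nonnegative amount of expectation at most 1. Let $\Xi$ be the sum of these amounts over $N$ steps, and put $F=\min\{\Psi,K_4M\}$. Always $F_N\le F_0+\Xi$.

With probability at least $c$, the chain is interior after $N-1$ steps and then selects the descending line. In that event $F_N\le(1-c)F_0+\Xi+K$. Hence the $N$-step kernel $Q$ satisfies $QF\le(1-c)F+K$.

**Minorization.** Since $\mathbf n^*$ is an interior lattice minimizer, the derivatives along moves there are $O(1/M)$. Hence
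$$\Psi(\mathbf n)\ge\frac{|\mathbf n-\mathbf n^*|^2}{2M+2}-K$$
everywhere, and $\Psi=O(1)$ within distance $O(\sqrt M)$ of $\mathbf n^*$. In particular, the sum of $e^{-\Psi}$ over any line is $O(\sqrt M)$.

For fixed $R$ and large $M$, the set $\{F\le R\}$ lies in a ball about $\mathbf n^*$ of radius of order $\sqrt M$. Any two tables in this ball are joined by $N-1$ steps along a spanning tree and one step of length zero, all within distance $O(\sqrt M)$ of $\mathbf n^*$. Each of the $N-1$ steps has probability at least $c/\sqrt M$, and the ball contains at least $cM^{(N-1)/2}$ tables. So from $\{F\le R\}$, the $(N-1)$-step kernel dominates $c$ times the uniform law on the ball. Applying one more step of the chain to that law shows that $Q$ dominates $c$ times a fixed probability measure there.

**Conclusion.** Harris' theorem [21] states the following. Suppose $F\ge0$ and $QF\le\varrho F+K$ with $\varrho<1$. Suppose also that $Q$ dominates $c$ times a fixed probability measure on $\{F\le R\}$, for some $R>2K/(1-\varrho)$. Then $Q$ contracts a weighted total variation distance by a factor less than 1 that depends only on these constants.

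The chain on complete tables therefore has a spectral gap bounded below. For a function of $\mathbf n_{\mathcal C}$, conditioning on a line of complete tables leaves no more variance, on average, than conditioning on its image under $\mathbb A$. So (1) holds with $t_{\rm rel}\le K$. Lemma 5 gives the bound on $t_{\rm mix}$. $\square$
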